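# Orthogonalization Is Minimax Optimal for Local Moment Equations with Discontinuous Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized random forests estimate a parameter $\theta(x)$ that solves a local moment equation, and try to escape the curse of dimensionality by following heterogeneity in $\theta(x)$ alone. We determine how far any method can succeed at this. Suppose that $\theta$ is $\gamma$-smooth and depends on $d$ unknown features out of $p$, that the nuisance functions are $s$-smooth in all $p$ features, and that the expected score has two bounded derivatives in the parameters. We construct a general-purpose estimator that converges at rate $n^{-\gamma/(2\gamma+d)}+n^{-2s/(2s+p)}$, up to logarithms. We show that this rate is minimax for quantile treatment effects, for interquantile ranges, and for effects defined by any bounded monotone location score with a jump. The second term is the square of the nuisance error. In contrast to the case of mean effects, its exponent cannot be improved by higher-order corrections or any other device, even in a randomized experiment with uniform features and a constant effect. With Lipschitz signals, the effective dimension is therefore $\max\{d,\,p/2-1\}$. The lower bound rests on showing that an unknown regression function hides the phase of a fine ripple in the noise density.

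## 1. Introduction

Generalized random forests, due to Athey, Tibshirani and Wager (2019), fit quantities defined by local estimating equations. Given independent samples $(X_i,O_i)$ with $X_i\in[0,1]^p$, the target is the scalar $\theta(x)$ in

$$
\mathbb E\big[\psi_{\theta(x),\nu(x)}(O_i)\mid X_i=x\big]=0, \tag{1}
$$

where $\nu(x)$ is a nuisance parameter. To accommodate quantiles, that paper allows the score $\psi$ to be discontinuous, provided its expectation is twice differentiable in the parameters.

The appeal of the method is that its neighborhoods are tailored to $\theta$. A treatment effect may depend on two features while the baseline outcome depends on forty, and we would like to pay only for the two. The original theory does not establish such a gain, since it requires leaves to shrink in every direction. This paper asks what gain is possible.

The standard way to limit the influence of a nuisance parameter is orthogonalization, of which local centering of forests is an instance. If $\nu$ can be learned with error $\varepsilon$, we may hope to learn $\theta$ with the error of an oracle who knows $\nu$, plus $\varepsilon^2$. For mean effects in smoothness classes, this remainder is known to be improvable: undersmoothing, matching and higher-order influence functions reduce it by a power of $n$. One might expect the same to hold throughout (1).

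We show that it does not. If $\nu$ is $s$-smooth, and $\theta$ is a $\gamma$-smooth function of $d$ unknown features, the minimax rate for quantile contrasts is

$$
n^{-\gamma/(2\gamma+d)}+n^{-2s/(2s+p)} \tag{2}
$$

up to logarithmic factors, for all $\gamma\ge s>0$ and $0\le d\le p$. An orthogonalized estimator attains (2) for a general moment equation under an unknown design. The second term is unavoidable already in a very small model, where the design is uniform, treatment is randomized, the noise is independent of the features, and $\theta$ is known to be constant. In that model a difference in means converges at rate $n^{-1/2}$, whereas a difference in conditional medians suffers from the curse of dimensionality.

The obstruction comes from the noise distribution. A Lipschitz density can carry a ripple of wavelength and height $\varepsilon$. This moves its quantiles by about $\varepsilon^2$, in a direction set by the phase of the ripple. We prove that the phase is undetectable once the wavelength is slightly below the accuracy with which $\nu$ can be learned. If the expected score has $r\ge2$ derivatives, the same argument gives a lower bound of order $\varepsilon^r$ up to logarithms, and we show that this too is attained in a range of cases with $r\le3$.

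### 1.1. Related Work

Bounds of the form "oracle error plus second-order nuisance error" appear in Chernozhukov et al. (2018), Foster and Syrgkanis (2023) and Kennedy (2023), and in Oprescu, Syrgkanis and Wu (2019) for forests. Kallus and Oprescu (2023) obtain such bounds for conditional quantile effects, and our labels have the same form as theirs. To reach (2), we undersmooth the derivative of the expected score on a separate sample, following an idea of Newey and Robins (2018).

Minimax theory for mean effects was developed by Robins et al. (2008) and Kennedy et al. (2024). Recent contributions treat global losses (Liu and Neykov, 2026) and the role of the design density (Hou and Li, 2026; see also Aronow and Lopatto, 2026, on variances). These works concern scores that are polynomial in the parameters. First-order corrections are known to be optimal in structure-agnostic models, where the analyst has black-box nuisance estimates but no smoothness to exploit (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2024). Our result gives optimality in classical Hölder classes. We are not aware of an earlier determination of the minimax exponent for conditional quantile effects with rough nuisances.

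The closest precedent for a bound of order $\varepsilon^r$ is the theory of $r$-smooth functionals in Gaussian models (Nemirovski, 2000; Koltchinskii and Zhilova, 2021), where it is proved for specially constructed worst-case functionals; see also Lepski, Nemirovski and Spokoiny (1999) on non-smooth norms. Here the estimand is a fixed quantile contrast. Our proof draws on three familiar ideas: oscillating perturbations from deconvolution (Fan, 1991), the difficulty of recovering Fourier phases under unknown shifts (Bandeira, Niles-Weed and Rigollet, 2020), and comparison with subcritical percolation (van den Berg and Maes, 1994).

## 2. Orthogonalized Local Estimation

Write $b(x)=(\theta(x),\nu(x))$, and let $u$ denote a generic point of the compact convex parameter set $\mathcal B\subset\mathbb R^k$. Define

$$
M_u(x)=\mathbb E[\psi_u(O)\mid X=x],\qquad V(x)=\partial_uM_u(x)\big|_{u=b(x)},
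$$

and let $\xi$ be the vector with $\xi^\top b=\theta$. An oracle could reduce (1) to a regression problem by forming the labels

$$
\Gamma_i^*=\theta(X_i)-\xi^\top V(X_i)^{-1}\psi_{b(X_i)}(O_i),
$$

which have conditional mean $\theta(X_i)$. Like a gradient tree, our estimator has a labeling step and a regression step. It uses the scales

$$
h=\big\lceil (n/\log n)^{\frac1{2s+p}}\big\rceil^{-1},\qquad \varepsilon=h^s,\qquad w=\big\lceil (n/\log n)^{\frac1{2\gamma+d}}\big\rceil^{-1}. \tag{3}
$$

We divide $[0,1]^p$ into *cells* of side $h$. A cell holds on the order of $T=nh^p\asymp\varepsilon^{-2}\log n$ observations.

### 2.1. The Labeling Step

We use three disjoint subsamples $\mathcal I_1,\mathcal I_2,\mathcal I_3$, each of size $\lfloor n/6\rfloor$.

The first gives a pilot estimate $\hat b$. In a cell $Q$, let $\pi(x)$ be the vector of monomials of degree less than $s$, with $Q$ rescaled to the unit cube. Let $\mathcal N$ be a uniform $1/n$-net of the polynomial maps $Q\to\mathcal B$ of that degree. We take $\mathcal N$ to have $n^{O(1)}$ elements and to contain a $1/n$-net of the constant maps. With averages taken over the points of $\mathcal I_1$ in $Q$, first choose the constant $u_0\in\mathcal N$ that minimizes $|\operatorname{avg}\psi_{u_0}(O_i)|$. Then, on $Q$, set

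$$
\hat b\in\operatorname{argmin}\Big\{\big|\operatorname{avg}\,\pi(X_i)\otimes\psi_{u(X_i)}(O_i)\big| : u\in\mathcal N,\ \|u-u_0\|_\infty\le 1/\log n\Big\}. \tag{4}
$$

The second subsample estimates $V$. Let $D_i$ be the matrix whose $j$-th column is

$$
\varepsilon^{-1}\big\{\psi_{\hat b(X_i)+\varepsilon e_j}(O_i)-\psi_{\hat b(X_i)}(O_i)\big\},
$$

and let $\hat V$ be the cellwise least-squares regression of $D_i$ on $\pi(X_i)$ over $\mathcal I_2$. The difference step is deliberately short. It leaves $\hat V$ with noise of order $\sqrt\varepsilon$, but its bias is only of order $\varepsilon$, and the noise will average out.

Finally, for $i\in\mathcal I_3$, we set

$$
\Gamma_i=\xi^\top\big\{\hat b(X_i)-\hat V(X_i)^{-1}\psi_{\hat b(X_i)}(O_i)\big\}. \tag{5}
$$

We write $\mathbb P_n$ for averages over a labeled subsample.

### 2.2. The Regression Step

For each set $J$ of $d$ features, divide $[0,1]^p$ into *slabs* that have side $w$ in the coordinates $J$ and are unrestricted in the others. Let $\hat\theta_J$ be the slabwise least-squares regression of $\Gamma_i$ on polynomials in $(X_i)_J$ of degree less than $\gamma$.

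We choose $J$ by a minimum-distance rule in the style of Devroye and Lugosi (2001). Repeat the labeling step on the unused half of the data. For two sets $J,J'$, put $\Delta=\hat\theta_J-\hat\theta_{J'}$ and

$$
g_{JJ'}=\operatorname{sign}(\Delta)\,\mathbf 1\{|\Delta|\ge\|\Delta\|_\infty/6\}.
$$

Using the new labels, and with $0/0=0$, compute

$$
R(J)=\max_{J'}\frac{\big|\mathbb P_n[g_{JJ'}(X)\{\hat\theta_J(X)-\Gamma\}]\big|}{\mathbb P_n|g_{JJ'}(X)|}. \tag{6}
$$

The final estimate $\hat\theta$ is the $\hat\theta_J$ with smallest $R(J)$, clipped to the range of $\theta$ allowed by $\mathcal B$. If any step is undefined, we return a fixed value in that range.

## 3. Asymptotic Analysis

Throughout, the dimensions are fixed and $X$ has a density between $1/L$ and $L$. A function belongs to the Hölder ball $H^s(L)$ if its derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and those of that order are $(s-\lceil s\rceil+1)$-Hölder with constant $L$. Thus $H^1$ consists of Lipschitz functions. Positive constants $c,C$ depend only on the fixed parameters of the model, and all bounds are for large $n$. Proofs are deferred to the appendix.

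**Assumption 1** (Hölder $x$-signal). The functions $b$ and $V$ belong to $H^s(L)$, and $M_u(\cdot)\in H^{\min\{s,1\}}(L)$ for each $u\in\mathcal B$.

**Assumption 2** (Smooth identification). For each $x$, the map $u\mapsto M_u(x)$ belongs to $H^2(L)$, vanishes at $b(x)$, and satisfies $|M_u(x)|\ge|u-b(x)|/L$ on $\mathcal B$. The ball of radius $1/L$ around $b(x)$ lies in $\mathcal B$.

**Assumption 3** (Lipschitz variogram). We have $|\psi_u(O)|\le L$ and $\mathbb E[|\psi_u(O)-\psi_{u'}(O)|^2\mid X=x]\le L|u-u'|$.

When $s=1$, these are uniform versions of the smoothness, identification and variogram conditions of Athey, Tibshirani and Wager (2019). We add boundedness of $\psi$ and smoothness of $V$, and return to the latter in Section 4.1. Assumption 2 implies $|V(x)^{-1}|\le L$. The next assumption says that the target is simpler than the nuisance.

**Assumption 4** (Simple heterogeneity). The function $\theta$ belongs to $H^\gamma(L)$ for some $\gamma\ge s$, and depends on at most $d$ features, whose identity is unknown.

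For a given score $\psi$, let $\mathcal P$ be the set of laws satisfying these conditions. Partial effect and instrumental variables scores are affine in $u$, and fit this setting when the data are bounded and $V$ is uniformly invertible. Our lower bounds concern the following two problems.

**Example 1** (Quantile and robust treatment effects). Let $O=(Y,W)$ with $W\in\{0,1\}$, and

$$
\psi_{\theta,\nu}(O)=\zeta(Y-\nu-\theta W)\,(W,\ 1)^\top .
$$

Here $\zeta$ is bounded and nondecreasing, takes both signs, and has at least one jump. With $\zeta(y)=q-\mathbf 1\{y\le0\}$, the target is the difference between the conditional $q$-quantiles in the two arms.

**Example 2** (Interquantile ranges). Let $O=Y$, fix $0<q_1<q_2<1$, and take

$$
\psi_{\theta,\nu}(Y)=\big(q_2-\mathbf 1\{Y\le\nu+\theta\},\ \ q_1+q_2-\mathbf 1\{Y\le\nu\}-\mathbf 1\{Y\le\nu+\theta\}\big)^\top .
$$

This is a negative subgradient of a sum of two check losses. The target is the distance between two conditional quantiles.

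### 3.1. A Rate of Convergence for General Scores

We first show that weighted averages of the labels (5) are close to those of the oracle labels.

**Lemma 1.** *Suppose Assumptions 1–3 hold. Fix a measurable $g:[0,1]^p\to[-1,1]$ and let $v=\int|g|\,dx$. With probability at least $1-Cn^{-3}$,*

$$
\big|\mathbb P_n[g(X)(\Gamma-\Gamma^*)]\big|\le C\Big(v\varepsilon^2+\sqrt{\frac{\varepsilon v\log n}{n}}+\frac{\log n}{n}\Big).
$$

The middle term is smaller than the oracle's own sampling error. The nuisance therefore matters only through a bias of order $\varepsilon^2$.

**Theorem 2.** *For any score $\psi$, the estimator of Section 2 satisfies*

$$
\sup_{\mathcal P}\ \mathbb E\|\hat\theta-\theta\|_\infty\le C\Big\{\Big(\frac{\log n}{n}\Big)^{\frac{\gamma}{2\gamma+d}}+\Big(\frac{\log n}{n}\Big)^{\frac{2s}{2s+p}}\Big\}.
$$

## 4. Lower Bounds via a Hidden Phase

Let $\varphi$ be the standard normal density, and consider the rippled densities

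$$
f_\omega(y)=\frac{\varphi(y)\{1+\eta\cos(\Lambda y+\omega)\}}{Z_\omega},\qquad Z_\omega=1+\eta e^{-\Lambda^2/2}\cos\omega. \tag{7}
$$

Suppose that $Y=\mu(X)+U$ with $U\sim f_\omega$. Differences between nearby observations can reveal that a ripple is present, but the phase essentially cancels from them. To read the phase from residuals, we would need the level of $\mu$ to within a wavelength.

Turning this into a lower bound requires ruling out two further possibilities. An estimator could pool faint evidence from very many cells, and it could use the continuity of $\mu$ to carry a phase reference from one cell to the next. We show that, in most cells, the noise can be replaced by exactly Gaussian noise. The remaining cells form small islands, and the level of each island is uncertain enough to make its phase uniform.

To define the prior on $\mu$, take an infinitely differentiable $\chi\ge0$ supported on $[-1,1]$ with $\sum_{j\in\mathbb Z}\chi(t-j)=1$. For each vertex $v$ of the grid of cells, put $\chi_v(x)=\prod_j\chi((x_j-v_j)/h)$, and let

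$$
\mu(x)=\sum_v a_v\chi_v(x),\qquad a_v\overset{\text{iid}}\sim\mathcal N(0,\,c_0/T). \tag{8}
$$

**Lemma 3.** *Fix $c_0>0$, a set $I\subseteq\{1,\dots,n\}$, and points $x_1,\dots,x_n$ with at most $2T$ in any cell. Let $P_\omega$ be the joint law of $Y_i=\mu(x_i)+U_i$, where $\mu$ is drawn from (8) and, independently of $\mu$ and of each other, $U_i\sim f_\omega$ for $i\in I$ and $U_i\sim\varphi$ otherwise. There is a constant $K=K(p,c_0)\ge1$ such that, if*

$$
\Lambda\ge K\sqrt T\log n\qquad\text{and}\qquad 0\le\eta\le1/\Lambda,
$$

*then $\operatorname{TV}(P_\omega,P_{\omega'})\le C/n$ for all $\omega,\omega'$.*

The design is otherwise arbitrary. In particular, the lemma allows each design point to be replicated exactly, up to $2T$ times per cell, so even perfect matching does not reveal the phase.

We now define the small model in which the lower bound holds. For $r\ge2$, let $\mathcal Q_r$ consist of the laws under which $X$ is uniform and

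$$
Y=\mu(X)+U,\qquad \mu\in H^s(1).
$$

In Example 1, $(W,U)$ is independent of $X$ and $W$ is a fair coin. In Example 2, $U$ is independent of $X$. The density of $U$, given $W$ where applicable, lies between $\varphi/2$ and $2\varphi$ and belongs to $H^{r-1}(L_0)$, where $L_0$ is a sufficiently large constant. Under each such law $\theta$ is constant, and the expected score is $r$-smooth in $u$.

**Theorem 4.** *Consider Example 1 or 2, and let $r\ge2$. There is $c>0$ such that, with $\delta_n=c\,(\varepsilon/\log^{3/2}n)^r$,*

$$
\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\mathcal Q_r}\ \mathbb P\big[|\hat\theta-\theta|\ge\delta_n\big]\ge\frac12 .
$$

*Moreover, any interval with coverage at least $1-\alpha$ throughout $\mathcal Q_r$ has length at least $\delta_n$ with probability at least $1-2\alpha-o(1)$ under some law in $\mathcal Q_r$.*

Taking $r=2$ and combining with Theorem 2 gives our main result.

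**Theorem 5.** *Consider Example 1 or 2, with $\mathcal B$ a sufficiently large box and $L$ sufficiently large. For all $\gamma\ge s>0$, $0\le d\le p$ and $x\in[0,1]^p$,*

$$
c\Big(n^{-\frac\gamma{2\gamma+d}}+\frac{\varepsilon^2}{\log^3n}\Big)\le\inf_{\hat\theta}\sup_{\mathcal P}\mathbb E|\hat\theta(x)-\theta(x)|\le\inf_{\hat\theta}\sup_{\mathcal P}\mathbb E\|\hat\theta-\theta\|_\infty\le C(w^\gamma+\varepsilon^2).
$$

*Both minimax risks are thus of order (2), up to logarithmic factors.*

### 4.1. Smoother Expected Scores

Theorem 4 suggests that the power of $\varepsilon$ counts the derivatives of the expected score. We confirm this for Lipschitz nuisances and a constant target.

**Assumption 5** (Additional smoothness). For some $r\in(2,3]$, the derivative $\partial_uM_u(x)$ is $L$-Lipschitz in $x$, and $\partial_u^2M_u(x)$ is $(r-2)$-Hölder in $(u,x)$ with constant $L$.

**Theorem 6.** *Let $s=1$, $d=0$ and $p\ge7$.*

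*(a) Under Assumptions 1–5, there is an estimator with $\mathbb E|\hat\theta-\theta|\le C\varepsilon^r$. In the setting of Theorem 5, the minimax rate over this subclass is $n^{-r/(2+p)}$, up to logarithms.*

*(b) Under Assumptions 1–4, the bound $C\varepsilon^2$ remains attainable if the smoothness of $V$ is dropped from Assumption 1.*

The estimator applies a second-order correction to close pairs of observations, in the spirit of Robins et al. (2008). In this setting, such corrections improve the exponent as soon as $r>2$, and cannot do so at $r=2$.

## 5. Application: Quantile Treatment Effects

In a randomized experiment, the conditional average treatment effect is the regression function of an observable, inverse-probability weighted outcome. It can therefore be estimated at the oracle rate however rough the baseline is. By Theorem 5, a conditional quantile effect attains the oracle exponent if and only if

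$$
s\ge\frac{p/2}{1+d/\gamma}. \tag{9}
$$

When $d=p$, this is the familiar sufficient condition for a first-order learner of mean effects to match its oracle (Kennedy, 2023). For means, Kennedy et al. (2024) relax it to $s\ge(p/4)/(1+p/(2\gamma))$ under conditions on the design, while allowing an unknown $s$-smooth propensity score. For quantiles, (9) cannot be relaxed even when the design and the propensity score are known.

The case $d=0$ is partially linear quantile regression (Lee, 2003). If $s>p/2$, Lemma 1 with $g\equiv1$ gives $\mathbb P_n\Gamma=\mathbb P_n\Gamma^*+o_P(n^{-1/2})$, so the average label is root-$n$ consistent and asymptotically Gaussian. If $s<p/2$, Theorem 4 rules out uniformly root-$n$ consistent estimation with Lipschitz noise densities. The threshold $s=p/2$ is the point at which the nuisance can be learned at rate $n^{-1/4}$. The exponent in this customary rate requirement is thus necessary here.

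## 6. Application: Quantile Regression Forests

Quantile forests are often used to build prediction intervals (Meinshausen, 2006), whose population width is the target in Example 2. In the Lipschitz case $s=\gamma=1$, the minimax rate for this width is, up to logarithms,

$$
n^{-1/(2+d_*)},\qquad d_*=\max\{d,\ p/2-1\}.
$$

Targeting the parameter of interest can remove the irrelevant dimensions altogether when $p\le2d+2$. Beyond that point it can remove only about half of the dimensions, whatever splitting rule or centering scheme is used.

There is also a consequence for inference. The intervals of Athey, Tibshirani and Wager (2019) use subsamples of size $n^\beta$ and have length of order $n^{(\beta-1)/2}$, up to logarithms. Their theory requires $\beta$ to approach one as $p$ grows. By Theorem 4, intervals of that length can have uniform 95% coverage over $\mathcal Q_2$ only if

$$
\beta\ge\frac{p-2}{p+2}.
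$$

A restriction of this kind is thus needed for uniform validity, even when $\theta$ does not vary at all.

## 7. Discussion

We have found the minimax exponent for local moment equations with a twice differentiable expected score, and shown that ordinary quantile contrasts are among the hardest such problems. For these targets, orthogonalization yields all of the polynomial gain available from the simplicity of $\theta$. Further gains require assumptions on the noise distribution.

Several questions remain. Our bounds differ by logarithmic factors, so they do not settle root-$n$ estimation at $s=p/2$. For $r>2$, we have matched Theorem 4 only in the range covered by Theorem 6. Finally, our estimator uses known smoothness levels, regular partitions and a search over feature sets. We have not shown that a greedily grown forest attains the same rate.

## Appendix A: Proof of Main Results

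We use two technical lemmas, which are proved in Appendix B. Note that there are at most $n$ cells, vertices and slabs of each kind when $n$ is large.

**Lemma 7.** *Under Assumptions 1–3, the following hold with probability at least $1-Cn^{-3}$. Each subsample has between $cT$ and $CT$ points in every cell, the cellwise matrices $\operatorname{avg}\pi(X_i)\pi(X_i)^\top$ have eigenvalues in $[c,C]$, and $\|\hat b-b\|_\infty\le C\varepsilon$.*

**Lemma 8.** *In Examples 1 and 2, $\mathcal Q_r\subset\mathcal P$ if $\mathcal B$ and then $L$ are taken large enough. If $s=1$ and $2<r\le3$, the laws in $\mathcal Q_r$ also satisfy Assumption 5.*

### Proof of Lemma 1

Condition on $\mathcal I_1$ and on the features in $\mathcal I_2$, and suppose that they satisfy the conclusions of Lemma 7. Write $e=\hat b-b$. Assumptions 2 and 3 give

$$
\mathbb E[D_i\mid X_i]=V(X_i)+O(\varepsilon),\qquad \mathbb E[|D_i|^2\mid X_i]\le C/\varepsilon,\qquad |D_i|\le C/\varepsilon .
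$$

For $x$ in a cell $Q$, we have $\hat V(x)=\sum_i\alpha_i(x)D_i$, where the sum is over the points of $\mathcal I_2$ in $Q$. The weights satisfy $|\alpha_i(x)|\le C/T$ and reproduce polynomials of degree less than $s$. Hence

$$
\hat V=V+N+O(\varepsilon),\qquad N(x)=\sum_i\alpha_i(x)\big(D_i-\mathbb E[D_i\mid X_i]\big).
$$

Apply Bernstein's inequality to each coefficient of the polynomial $N$ in each cell. With probability at least $1-Cn^{-3}$,

$$
\|N\|_\infty\le C\Big(\sqrt{\frac{\log n}{T\varepsilon}}+\frac{\log n}{T\varepsilon}\Big)\le C\sqrt\varepsilon .
$$

On this event $\hat V^{-1}=V^{-1}+O(\sqrt\varepsilon)$. Since $M_{\hat b(x)}(x)=V(x)e(x)+O(\varepsilon^2)$, an observation in $\mathcal I_3$ satisfies

$$
\mathbb E[\Gamma-\Gamma^*\mid X,\mathcal I_1,\mathcal I_2]=\xi^\top\hat V^{-1}(\hat V-V)e+O(\varepsilon^2)=\xi^\top V^{-1}Ne+O(\varepsilon^2), \tag{10}
$$

with all functions evaluated at $X$. Moreover,

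$$
\Gamma-\Gamma^*=\xi^\top\big\{e-(\hat V^{-1}-V^{-1})\psi_{\hat b}-V^{-1}(\psi_{\hat b}-\psi_b)\big\}
$$

is bounded and has conditional second moment at most $C\varepsilon$. By Bernstein's inequality, $\mathbb P_n[g(\Gamma-\Gamma^*)]$ is within

$$
C\big(\sqrt{\varepsilon v\log n/n}+\log n/n\big) \tag{11}
$$

of its mean given $\mathcal I_1,\mathcal I_2$, with probability at least $1-n^{-3}$.

By (10), this mean is $\int g\,\xi^\top V^{-1}Ne\,dP_X+O(v\varepsilon^2)$. The integral has the form $\sum_i\langle B_i,D_i-\mathbb E[D_i\mid X_i]\rangle$, with coefficients $B_i$ fixed by our initial conditioning. For $X_i\in Q$ they satisfy $|B_i|\le C\varepsilon v_Q/T$, where $v_Q=\int_Q|g|\le h^p$. Each summand is therefore at most $Ch^p/T=C/n$, and the total variance is at most

$$
C\sum_QT\cdot\frac{\varepsilon^2v_Q^2}{T^2}\cdot\frac1\varepsilon\le\frac{C\varepsilon v}{n}.
$$

A last application of Bernstein's inequality bounds the integral by (11). ∎

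### Proof of Theorem 2

Let $\delta=w^\gamma+\varepsilon^2$, and note that $\log n/(nw^d)\asymp w^{2\gamma}$. The oracle labels are bounded and have conditional mean $\theta(X)$. Thus, for any fixed $g$ with $v=\int|g|\ge cw^d$, Lemma 1 and Bernstein's inequality give

$$
|\mathbb P_n[g(\Gamma-\theta)]|\le Cv\delta\qquad\text{and}\qquad\mathbb P_n|g|\ge cv \tag{12}
$$

with probability at least $1-Cn^{-3}$.

Let $J^*$ be a set of $d$ features containing those on which $\theta$ depends. Apply (12) to each rescaled monomial on each $J^*$-slab. The normalized Gram matrices of the slabs are well conditioned, by the argument used for cells in Lemma 7. On each slab, $\theta$ is within $Cw^\gamma$ of a polynomial of degree less than $\gamma$. The normal equations then give $\|\hat\theta_{J^*}-\theta\|_\infty\le C\delta$ with probability at least $1-Cn^{-2}$.

Next we show that $\int|g_{JJ'}|\ge cw^d$ whenever $\Delta=\hat\theta_J-\hat\theta_{J'}$ is nonzero. On each $p$-dimensional grid cube of side $w$, the function $\Delta$ is a polynomial of bounded degree, so its gradient there is at most $C\|\Delta\|_\infty/w$. Hence $|\Delta|\ge\|\Delta\|_\infty/2$ on some cube of side $cw$. Draw $x$ uniformly from that cube and $y$ uniformly from $[0,1]^p$. Let $x^A$ agree with $x$ on the coordinates in $A$ and with $y$ elsewhere. As $\Delta$ is a function of the coordinates $J$ minus a function of the coordinates $J'$,

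$$
\Delta(x)=\Delta(x^J)+\Delta(x^{J'})-\Delta(x^{J\cap J'}).
$$

One of the three terms on the right must have absolute value at least $\|\Delta\|_\infty/6$ with probability at least $1/3$. Its argument is uniform on a box of volume at least $(cw)^d$, which proves the claim.

The functions $g_{JJ'}$ are independent of the second set of labels, so (12) applies to them and yields $R(J^*)\le C\delta$. Let $\hat J$ minimize $R$. If $\hat\theta_{\hat J}\ne\hat\theta_{J^*}$, put $g=g_{\hat JJ^*}=-g_{J^*\hat J}$. Then

$$
\frac16\|\hat\theta_{\hat J}-\hat\theta_{J^*}\|_\infty\le\frac{\mathbb P_n[g(\hat\theta_{\hat J}-\hat\theta_{J^*})]}{\mathbb P_n|g|}\le R(\hat J)+R(J^*)\le C\delta .
$$

Clipping does not increase the error, and keeps it bounded on the exceptional event, whose probability is at most $Cn^{-2}$. ∎

### Proof of Lemma 3

*Step 1: Most cells can be made Gaussian.* For a cell $Q$ and a noise vector $U$, define

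$$
G_Q(U;\omega)=\prod_{i\in I:\,x_i\in Q}\{1+\eta\cos(\Lambda U_i+\omega)\}.
$$

Write $\mathbb E_0$ and $\mathbb P_0$ for expectation and probability when $U$ is standard Gaussian. The true noise law has density $Z_\omega^{-|I|}\prod_QG_Q$ with respect to $\mathbb P_0$. Since $\Lambda\ge\log n$, both $Z_\omega^{|I|}$ and $\mathbb E_0G_Q$ equal $1+O(n^{-3})$.

Set $\kappa=e^{-2}9^{-p}/2$. Under $\mathbb P_0$, the variable $\log G_Q$ is a sum of at most $2T$ independent terms. Each is bounded in absolute value by $2\eta$, and has mean at least $-\eta^2-\eta e^{-\Lambda^2/2}$. Because $T\eta^2\le1/\log^2n$, the mean of the sum is at least $-o(1)$, and Hoeffding's inequality gives

$$
\mathbb P_0[G_Q<1-\kappa]\le\exp(-c\log^2n).
$$

Now put

$$
H_Q=(G_Q-1+\kappa)_+,\qquad \tilde G_Q=(1-\kappa)+H_Q=\max\{G_Q,\,1-\kappa\}.
$$

Then $\tilde G_Q\ge G_Q$ and $\mathbb E_0\tilde G_Q=1+O(n^{-3})$, so $\mathbb E_0H_Q\le2\kappa$. Distinct cells involve distinct noise variables, and it follows that

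$$
\mathbb E_0\Big|\prod_Q\tilde G_Q-Z_\omega^{-|I|}\prod_QG_Q\Big|=O(n^{-2}).
$$

Adding the independent vector $(\mu(x_i))_i$ cannot increase an $L_1$ distance. At a cost of $O(n^{-2})$, we may therefore replace the noise law by the finite measure whose density with respect to $\mathbb P_0$ is

$$
\prod_Q\tilde G_Q=\sum_S(1-\kappa)^{h^{-p}-|S|}\prod_{Q\in S}H_Q. \tag{13}
$$

The sum is over all sets $S$ of cells, and every term is nonnegative.

*Step 2: The remaining cells form small islands.* Call two cells adjacent if they share a vertex, and let $\ell=\lceil\log n\rceil$. A connected set of $\ell$ cells can be traced by a walk of fewer than $2\ell$ steps along a spanning tree. Thus there are at most $n9^{p\ell}$ such sets. For any one of them, the terms of (13) in which $S$ contains it have total mass at most $2(2\kappa)^\ell$. Consequently, the terms in which $S$ has a component of at least $\ell$ cells have total mass at most

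$$
2n(2\kappa9^p)^\ell=2ne^{-2\ell}\le2/n.
$$

We discard these terms, for both $\omega$ and $\omega'$.

*Step 3: Each island has its own unknown level.* Fix a remaining set $S$, with components $S_1,S_2,\dots$. Let $B$ be the matrix with entries $B_{iv}=\chi_v(x_i)$. Up to a factor that does not depend on $\omega$, the contribution of $S$ to the density of $Y$ at $y$ is

$$
\mathbb E_a\Big[\prod_i\varphi\big(y_i-(Ba)_i\big)\prod_{Q\in S}H_Q(y-Ba;\omega)\Big]=p_0(y)\,\mathbb E_{a\mid y}\Big[\prod_{Q\in S}H_Q(y-Ba;\omega)\Big]. \tag{14}
$$

Here $p_0$ and $\mathbb E_{a\mid y}$ are the marginal density and posterior expectation in the purely Gaussian model $Y=Ba+\mathcal N(0,\mathrm{Id})$. Neither depends on $\omega$.

The entries of $B$ are nonnegative, its rows sum to one, and its columns sum to at most $2^{p+1}T$. So $B^\top B\preceq2^{p+1}T\,\mathrm{Id}$, and the posterior covariance satisfies

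$$
\big((T/c_0)\,\mathrm{Id}+B^\top B\big)^{-1}\succeq\tau^2\,\mathrm{Id},\qquad\tau^2=\frac1{(1/c_0+2^{p+1})T}.
$$

Under the posterior we may thus write $a=a'+a''$, where $a''\sim\mathcal N(0,\tau^2\mathrm{Id})$ is independent of $a'$.

Let $A_j$ be the set of vertices of the cells in $S_j$. These sets are disjoint, and $|A_j|\le2^p\ell$. Let $\bar a_j$ be the average of $a''$ over $A_j$. The variables $\bar a_j\sim\mathcal N(0,\tau^2/|A_j|)$ are independent of each other, of $a'$, and of the deviations $a''_v-\bar a_j$, $v\in A_j$. Condition on $a'$ and these deviations.

On any cell, the functions $\chi_v$ attached to its vertices sum to one and all others vanish. For $x_i$ in a cell of $S_j$, therefore, $(Ba)_i$ equals $\bar a_j$ plus a fixed number. Also, $H_Q(y-Ba;\omega)$ depends only on the angles $\Lambda\{y_i-(Ba)_i\}+\omega$ modulo $2\pi$, for $x_i\in Q$. The product in (14) consequently takes the form

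$$
\prod_j\Psi_j(\omega-\Lambda\bar a_j),
$$

where the functions $\Psi_j$ are nonnegative, $2\pi$-periodic and free of $\omega$.

*Step 4: The phase averages out.* The variance of $\Lambda\bar a_j$ is $\sigma_j^2\ge\Lambda^2\tau^2/(2^p\ell)$, which exceeds $6\log n$ if $K$ is large enough. Its density modulo $2\pi$ is

$$
\frac1{2\pi}\Big(1+2\sum_{m\ge1}e^{-m^2\sigma_j^2/2}\cos mt\Big)=\frac{1+O(n^{-3})}{2\pi},
$$

uniformly in $t$. There are at most $n$ components, so

$$
\mathbb E\prod_j\Psi_j(\omega-\Lambda\bar a_j)=\{1+O(n^{-2})\}\prod_j\frac1{2\pi}\int_0^{2\pi}\Psi_j(t)\,dt .
$$

The error is uniform in $\omega$, $y$, $S$ and the conditioning variables. It follows that the values of (14) at $\omega$ and $\omega'$ agree to within a factor $1+O(n^{-2})$. Summing over $S$, integrating over $y$, and adding the errors from Steps 1 and 2 completes the proof. ∎

### Proof of Theorem 4

Under (8), we have $\max_v|a_v|\le2\sqrt{c_0\log n/T}\le C\sqrt{c_0}\,h^s$ with probability tending to one. The Hölder norm of $\mu$ is at most $Ch^{-s}\max_v|a_v|$. We fix $c_0$ small enough that $\mu\in H^s(1)$ with probability tending to one, so that conditioning the prior on this event changes the law of the data by $o(1)$.

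Let $\Lambda_0=K\sqrt T\log n\asymp\varepsilon^{-1}\log^{3/2}n$. We will choose $\Lambda\in[\Lambda_0,2\Lambda_0]$ and set $\eta=\Lambda^{1-r}\le1/\Lambda$. The $j$-th derivative of $\varphi(y)\cos(\Lambda y+\omega)$ is $O(\Lambda^j)$, so its Hölder norm of order $r-1$ is $O(\Lambda^{r-1})$. Hence $f_\omega\in H^{r-1}(L_0)$, and clearly $\varphi/2\le f_\omega\le2\varphi$.

In Example 1, give the treated units noise density $f_\omega$ and the controls noise density $\varphi$. In Example 2, give all units density $f_\omega$. The features and treatments have the same law for every $\omega$, and every cell holds at most $2T$ points with probability tending to one. By Lemma 3, the resulting mixtures over $\mathcal Q_r$ are within $o(1)$ of each other in total variation. It remains to find $\Lambda$ and two phases whose targets differ by at least $c\eta/\Lambda=c\Lambda^{-r}$.

*Example 1.* Define $m_f(t)=\int\zeta(y-t)f(y)\,dy$. This function is strictly decreasing and uniformly Lipschitz, as shown in the proof of Lemma 8. Let $z$ and $z_\omega$ be the roots of $m_\varphi$ and $m_{f_\omega}$, so that $\theta=z_\omega-z$.

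The function $\zeta(y-z)\varphi(y)$ has bounded variation. Let $\lambda$ be its distributional derivative, a finite signed measure with at least one atom. Integration by parts gives

$$
m_{f_\omega}(z)=-\frac{\eta}{\Lambda Z_\omega}\int\sin(\Lambda y+\omega)\,\lambda(dy). \tag{15}
$$

Let $\hat\lambda$ be the Fourier transform of $\lambda$. The average of $e^{\mathrm i\Lambda t}$ over $\Lambda\in[\Lambda_0,2\Lambda_0]$ tends to $\mathbf 1\{t=0\}$. By dominated convergence, as in Wiener's lemma,

$$
\frac1{\Lambda_0}\int_{\Lambda_0}^{2\Lambda_0}|\hat\lambda(\Lambda)|^2\,d\Lambda\longrightarrow\sum_y\lambda(\{y\})^2>0 .
$$

Choose $\Lambda$ in this interval with $|\hat\lambda(\Lambda)|\ge c$, and then $\omega$ so that the integral in (15) equals $|\hat\lambda(\Lambda)|$. The values of (15) at $\omega$ and $\omega+\pi$ have opposite signs and magnitude at least $c\eta/\Lambda$. Thus $z_\omega$ and $z_{\omega+\pi}$ lie on opposite sides of $z$, each at distance at least $c\eta/\Lambda$.

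*Example 2.* Let $\Phi$ be the normal distribution function and $z_j=\Phi^{-1}(q_j)$. Two integrations by parts show that the distribution function of $f_\omega$ is

$$
\Phi(y)+\frac\eta\Lambda\big\{\varphi(y)\sin(\Lambda y+\omega)+O(1/\Lambda)\big\}.
$$

Its $q_j$-quantile is therefore within $O(\eta/\Lambda)$ of $z_j$. Over this distance the sine changes by $O(\eta)$, so the quantile equals

$$
z_j-\frac\eta\Lambda\{\sin(\Lambda z_j+\omega)+o(1)\}.
$$

Choose $\Lambda$ with $\Lambda(z_2-z_1)\in\pi+2\pi\mathbb Z$, and $\omega$ with $\sin(\Lambda z_2+\omega)=1$. The targets at $\omega$ and $\omega+\pi$ then differ by $\{4+o(1)\}\eta/\Lambda$.

In either case, we have two mixtures at total variation distance $o(1)$ whose targets differ by at least $2\delta_n$. An estimate cannot be at distance less than $\delta_n$ from both targets, which proves the first claim. An interval with coverage $1-\alpha$ contains both targets with probability at least $1-2\alpha-o(1)$ under either mixture, which proves the second. ∎

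### Proof of Theorem 5

The upper bound is Theorem 2. The lower bound $c\varepsilon^2/\log^3n$ follows from Lemma 8 and Theorem 4 with $r=2$.

For the other term, let $t=n^{-1/(2\gamma+d)}$. Let $\Delta$ be a smooth bump in $d$ coordinates, centered at $x$, with width $t$ and height $ct^\gamma$. If $d=0$, it is a constant. With uniform $X$ and standard normal $U$, compare $Y=U$ with $Y=\Delta(X)W+U$ in Example 1, where $W$ is a fair coin. In Example 2, compare $Y=U$ with $Y=\{1+\Delta(X)\}U$. These Gaussian laws belong to $\mathcal P$, since their expected scores are smooth functions of $(u,\Delta(x))$ and the bounds in the proof of Lemma 8 apply at each $x$. The divergence between the $n$-fold products is at most $Cnt^{2\gamma+d}=C$, while the targets at $x$ differ by order $t^\gamma$. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives risk at least $ct^\gamma$. ∎

### Proof of Theorem 6

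Here $\varepsilon=h$, and $\hat b$ is constant on each cell. Split the data into six subsamples, and compute $\hat b$ from the first. Condition on that subsample and on all features, and assume the conclusions of Lemma 7. For $x$ in a cell $Q$, write $e(x)=\hat b-b(x)$ and $m_0(x)=M_{\hat b}(x)$. Both are $O(h)$.

*Part (a).* We now let $D_i$ have columns $\{\psi_{\hat b+he_j}(O_i)-\psi_{\hat b-he_j}(O_i)\}/(2h)$, and put $m_1(x)=\mathbb E[D_i\mid X_i=x]$. Each column of $m_1$ is a symmetric average of the corresponding column of $\partial_uM$. Hence $m_1$ is Lipschitz on $Q$, and

$$
m_1(x)=\partial_uM_{\hat b}(x)+O(h^{r-1})=V(x)+O(h),\qquad\mathbb E[|D_i|^2\mid X_i]\le C/h.
$$

From each of three further subsamples, form the average $\bar D$ of the $D_i$ in $Q$ and invert it. Replace the inverse by zero if it does not exist or its norm exceeds $2L$, and call the results $A_1,A_2,A_3$. For every value of $\bar D$,

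$$
A_j=V^{-1}-V^{-1}(\bar D-V)V^{-1}+O(|\bar D-V|^2),
$$

where $V=V(x)$ for any $x\in Q$. Since $\bar D$ has bias $O(h)$ and variance $O(1/(hT))=O(h)$, we obtain $\bar A_j:=\mathbb EA_j=m_1(x)^{-1}+O(h)$.

From the fifth subsample, let $F$ be the vector-valued bilinear form whose $(j,l)$ entry is the cell average of

$$
h^{-2}\big\{\psi_{\hat b+he_j+he_l}-\psi_{\hat b+he_j}-\psi_{\hat b+he_l}+\psi_{\hat b}\big\}.
$$

Then $\bar F:=\mathbb EF=\partial_u^2M_{\hat b}(x)+O(h^{r-2})$ on $Q$, and $\mathbb E|F|^2\le C(1+h^{-3}/T)\le C/h$.

Divide $Q$ into $\lceil h^{-1/2}\rceil^p$ equal subcubes. If two points $i,i'$ of the last subsample share a subcube, select one such pair using only the features. Writing $\psi_i=\psi_{\hat b}(O_i)$, let $\Gamma_Q$ be the average, over the two orderings of the pair, of

$$
\xi^\top\Big\{\hat b-(A_1+A_2)\psi_i+A_1D_{i'}A_2\psi_i-\tfrac12A_1F[A_2\psi_i,A_3\psi_{i'}]\Big\}. \tag{16}
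$$

Our estimator is the clipped average of the $\Gamma_Q$.

To bound the bias, expand $M_{\hat b-e}(x)=0$ to obtain

$$
e=m_1^{-1}m_0+\tfrac12m_1^{-1}\,\partial_u^2M_{\hat b}[e,e]+O(h^r).
$$

In particular, $e=\bar A_jm_0+O(h^2)$. We also have the identity

$$
m_1^{-1}-(\bar A_1+\bar A_2-\bar A_1m_1\bar A_2)=(m_1^{-1}-\bar A_1)\,m_1\,(m_1^{-1}-\bar A_2), \tag{17}
$$

whose right side is $O(h^2)$. The random factors in each product in (16) are independent. Thus, if both features of the pair were equal to $x$, the mean of (16) would be $\xi^\top\{\hat b-e(x)\}+O(h^r)=\theta+O(h^r)$.

In general, this mean is a sum of affine and bilinear terms in $(m_0,m_1)(X_i)$ and $(m_0,m_1)(X_{i'})$, with bounded coefficients. Any bilinear map $\beta$ satisfies

$$
\beta(y,y')+\beta(y',y)-\beta(y,y)-\beta(y',y')=-\beta(y-y',y-y').
$$

After symmetrization, the mean therefore differs from the average of its two diagonal values by $O(|X_i-X_{i'}|^2)=O(h^3)$. We conclude that $\mathbb E\Gamma_Q=\theta+O(h^r)$. The $\Gamma_Q$ are conditionally independent, with variances at most $C/h$.

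It remains to count the cells that supply a pair. Given the cell counts, cells are independent, and each has at least $ch^{-2}$ points spread over $O(h^{-p/2})$ subcubes. In the birthday problem a collision is least likely under the uniform distribution, so a cell supplies a pair with probability at least $c\min\{1,h^{p/2-4}\}$. By a Chernoff bound, the number of such cells is at least

$$
c\min\{h^{-p},\,h^{-4-p/2}\}\ge ch^{-7}
$$

with probability $1-O(n^{-3})$. The standard deviation of the average is then $O(h^3)$, and the risk is $O(h^r)$. Lemma 8 and Theorem 4 give the matching lower bound.

*Part (b).* Use the same estimator with $F=0$. The map $u\mapsto M_u(x)-M_u(x')$ is $O(|x-x'|)$ and has a Lipschitz derivative. Comparing this derivative with a difference quotient of step $|x-x'|^{1/2}$ shows that $\partial_uM_u(x)$ is $1/2$-Hölder in $x\in Q$, for $u$ near $\hat b$. The pilot bound is unaffected, because for $s=1$ we may take $\hat b=u_0$, whose analysis in Lemma 7 does not use the smoothness of $V$.

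We now have $\bar A_j=m_1^{-1}+O(h^{1/2})$, so (17) is $O(h)$. Since $e=m_1^{-1}m_0+O(h^2)$, the diagonal bias is $O(h^2)$. The off-diagonal correction is $O(|X_i-X_{i'}|^{3/2})=O(h^{9/4})$, and the variance bound is unchanged. ∎

## Appendix B: Technical Results

### Proof of Lemma 7

The design density is bounded above and below, so each cell has probability of order $h^p$ and a uniformly well-conditioned population Gram matrix. As $T/\log n\to\infty$, the first two claims follow from Chernoff and Hoeffding bounds.

Condition on the features. Hoeffding's inequality and a union bound show that, with probability at least $1-n^{-3}$,

$$
\big|\operatorname{avg}\,\pi(X_i)\otimes\{\psi_{u(X_i)}(O_i)-M_{u(X_i)}(X_i)\}\big|\le C\sqrt{\log n/T}\le C\varepsilon \tag{18}
$$

for all cells and all $u\in\mathcal N$. Put $s'=\min\{s,1\}$ and fix $x\in Q$. For constant $u$, (18) and Assumption 1 give $\operatorname{avg}\psi_u=M_u(x)+O(h^{s'})$. Comparing $u_0$ with the constant in $\mathcal N$ closest to $b(x)$ yields $|M_{u_0}(x)|\le Ch^{s'}$. By Assumption 2, $|u_0-b(x)|\le Ch^{s'}$.

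The Taylor polynomial of $b$ on $Q$ is within $C\varepsilon$ of $b$, and so maps $Q$ into $\mathcal B$. Let $u^*\in\mathcal N$ be closest to it. Then $u^*$ is feasible in (4), and its criterion value is at most $C\varepsilon$. Applying (18) to $\hat b$ and $u^*$ gives

$$
\big|\operatorname{avg}\,\pi(X_i)\otimes\{M_{\hat b(X_i)}(X_i)-M_{u^*(X_i)}(X_i)\}\big|\le C\varepsilon .
$$

Both maps are uniformly within $o(1)$ of $b$ on $Q$, and $V$ varies by $o(1)$ on $Q$. The term in braces is therefore $\{V(x)+o(1)\}(\hat b-u^*)(X_i)$. Since $\hat b-u^*$ is a polynomial, and both the Gram matrix and $V(x)$ have bounded inverses, the left side is at least $c\|\hat b-u^*\|_\infty$. Hence $\|\hat b-b\|_\infty\le C\varepsilon$. ∎

### Proof of Lemma 8

Let $\zeta$ be bounded and nondecreasing, and take both signs. Let $f\in H^{r-1}(L_0)$ be a density between $\varphi/2$ and $2\varphi$. The function $m_f(t)=\int\zeta(y-t)f(y)\,dy$ has derivative

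$$
m_f'(t)=-\int f(t+y)\,d\zeta(y).
$$

Thus $m_f\in H^r(C)$, and $-m_f'$ is bounded below on compact sets, uniformly in $f$. Bounding the positive and negative parts of $\zeta$ separately shows that $m_f(t)>0$ for $t\le-C$ and $m_f(t)<0$ for $t\ge C$. So $m_f$ has a unique root, which lies in a fixed compact set. By monotonicity,

$$
\int\{\zeta(y-t)-\zeta(y-t')\}^2f(y)\,dy\le C|m_f(t)-m_f(t')|\le C|t-t'|,
$$

which gives Assumption 3.

In both examples, $M_{\theta,\nu}(x)$ is a fixed invertible matrix applied to

$$
\big(m^{(1)}(\nu+\theta-\mu(x)),\ m^{(0)}(\nu-\mu(x))\big)^\top,
$$

where $m^{(1)}$ and $m^{(0)}$ are functions of the form just considered. If their roots are $t_1$ and $t_0$, then $b(x)=(t_1-t_0,\ \mu(x)+t_0)$, and $V$ does not depend on $x$. Assumptions 1, 2 and 4 follow once $\mathcal B$ and $L$ are large enough. When $\mu$ is Lipschitz and $2<r\le3$, the same representation gives Assumption 5. ∎
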